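# A SHORT PROOF OF THE CONVERGENCE RATE FOR $L_1$ PENALIZED, CONDITION NUMBER CONSTRAINED PRECISION MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guo and Zhang (2017) obtained the $L_2$ convergence rate of a correlation-based precision matrix estimator that combines an $L_1$ penalty with a bound on the condition number. We give a short, self-contained proof of their theorem, for both exponential and polynomial tails. The argument applies one exact matrix identity to the estimator itself. It needs no primal-dual witness, fixed point theorem, or series expansion. Under exponential tails and growing dimension, the constant in the penalty level has to be sufficiently large. We make this requirement explicit and show that the theorem fails without it.

*Key words and phrases:* Condition number, continuity argument, graphical lasso, irrepresentability, precision matrix.

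## 1. Introduction

An estimate of a large precision matrix should be both accurate and well-conditioned. Won et al. (2013) secured the second property by constraining the condition number in the Gaussian likelihood. Guo and Zhang (2017) imposed this constraint on the correlation scale and added an $L_1$ penalty. Their main result, Theorem 4, says that the constraint is asymptotically inactive and that the squared $L_2$ error has order $\min(1+s_n,t_n^2)\mu_n^2$. Here $s_n$ counts the non-zero off-diagonal entries of the precision matrix, $t_n$ is the largest number of non-zeros in a row, and $\mu_n$ is the penalty level. The difficulty lies in their Theorem 3, which gives the same rate without the constraint.

The two terms in the minimum have different sources. Rothman et al. (2008) obtained the term in $s_n$ by expanding the log-determinant with an integral remainder and bounding the objective on a sphere. The harder term in $t_n$ comes from the primal-dual witness argument of Ravikumar et al. (2011). That argument introduces a second optimization problem restricted to the true support, bounds a matrix power series, locates the restricted solution by Brouwer's theorem, and then constructs and checks a dual certificate. Lee, Sun and Taylor (2015) extended the witness method to general M-estimators. The recent, sharper analysis of Graczyk et al. (2025) also uses a witness and a fixed point argument.

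In this note we prove Theorems 3 and 4 of Guo and Zhang (2017) without any of these steps. The optimality conditions of the restricted problem control the inverse of its solution only on the true support. Those of the original problem control every entry of the inverse. For the estimator itself, the linearization error is therefore a product with one factor already known to be small. It follows that the estimation error, measured by its largest absolute row sum, cannot equal a certain threshold. By the intermediate value theorem it stays below that threshold. The same identity gives the term in $s_n$ in three lines.

The individual tools are known. The entrywise bound on the inverse is the dual constraint of Banerjee, El Ghaoui and d'Aspremont (2008). Product remainders are bounded in the same way in the de-biasing literature (Janková and van de Geer (2018)). Our Schur complement step is an argument for the linear lasso found in Bühlmann and van de Geer (2011, Chapter 7). The starting point for the term in $s_n$ is the basic inequality of Huang and Zhang (2012, Lemma 1). We also recall from their treatment of selection consistency the idea of joining the truth to an estimator by an artificial path. Our contribution is to combine these tools on the unrestricted problem, where the witness becomes unnecessary.

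Section 2 states the theorem and the deterministic bound behind it. Section 3 concerns the size of the penalty. All proofs are in the Supplementary Materials, included below. Beyond elementary linear algebra, convexity and probability, the proof of the theorem uses only the Bernstein and Marcinkiewicz–Zygmund inequalities.

Our notation is as follows. For a matrix $A$ with entries $A(i,j)$, the spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and
$$\|A\|_\infty=\max_i\sum_j|A(i,j)|,\qquad \|A\|_{\max}=\max_{i,j}|A(i,j)|,\qquad |A|_1=\sum_{i\ne j}|A(i,j)|.$$
Thus $\|AB\|_{\max}\le\|A\|_\infty\|B\|_{\max}$, and $\|A\|_2\le\|A\|_\infty$ for symmetric $A$. For $A\succ0$, put $\mathrm{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. If $T$ is a set of index pairs, $A_T$ is the vector of entries of $A$ indexed by $T$. The letters $c$ and $C$ denote positive constants, free of $n$, whose values may change.

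## 2. Convergence Rate of the Constrained Estimator

Let $\boldsymbol X_1,\dots,\boldsymbol X_n\in\mathbb R^{p_n}$ be i.i.d. with covariance matrix $\Sigma_0=W_0\Gamma_0W_0$, where $\Gamma_0$ is the correlation matrix and $W_0$ is the diagonal matrix of standard deviations. Put $\Theta_0=\Sigma_0^{-1}$ and $\Omega_0=\Gamma_0^{-1}$. Factor the sample covariance matrix in the same way, as $\mathbf S_n=\widehat W\mathbf R_n\widehat W$.

Let $\widehat\Omega_{\rm RBLZ}$ minimize
$$-\log\det\Omega+\mathrm{tr}(\mathbf R_n\Omega)+\mu_n|\Omega|_1 \tag{2.1}$$
over $\Omega\succ0$, and let $\widehat\Omega_{\mu_n,\kappa_n}$ minimize (2.1) subject also to $\mathrm{cond}(\Omega)\le\kappa_n$. The estimators of Rothman et al. (2008) and of Guo and Zhang (2017) are, respectively,
$$\widehat\Theta_{\rm RBLZ}=\widehat W^{-1}\widehat\Omega_{\rm RBLZ}\widehat W^{-1},\qquad \widehat\Theta_{\rm prop-2}=\widehat W^{-1}\widehat\Omega_{\mu_n,\kappa_n}\widehat W^{-1}.$$

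Let $S=\{(i,j):\Theta_0(i,j)\ne0\}$. This set is also the support of $\Omega_0$, and it contains the diagonal. Let $s_n$ be its number of off-diagonal elements and $t_n$ its largest number of elements in a row. The positive definite matrix $H=\Gamma_0\otimes\Gamma_0$, indexed by pairs, represents the map $A\mapsto\Gamma_0A\Gamma_0$. Its blocks are written $H_{TT'}$.

### 2.1. Convergence rate: statement of the theorem

The conditions of Guo and Zhang (2017) are the following.

- **C0.** $\lambda_{\min}(\Sigma_0)\ge c$, $\|\Sigma_0\|_\infty\le C$, $\|H_{SS}^{-1}\|_\infty\le C$ and, for a constant $\alpha\in(0,1)$,
$$\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\alpha. \tag{2.2}$$
- **C1.** (exponential tails) $\max_jE\exp\{t(X_{1,j}-EX_{1,j})^2\}<C$ for $|t|<c$. In this case put $\delta_n=\{\log(p_n)/n\}^{1/2}$, with $p_n\ge2$.
- **C2.** (polynomial tails) $\max_jE|X_{1,j}-EX_{1,j}|^\beta<C$ for a constant $\beta\ge4$. In this case put $\delta_n=p_n^{2\tau/\beta}/n^{1/2}$, with a constant $\tau>2$.

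**Theorem 1** (Guo and Zhang (2017), Theorems 3 and 4)**.** *Assume* C0 *and either* C1 *or* C2. *Suppose that $\mu_n\asymp\delta_n$ and $r_n=\min(1+s_n,t_n^2)\delta_n^2\to0$. Under* C1 *with unbounded $p_n$, take $\mu_n\ge A\delta_n$, where $A$ is a sufficiently large constant determined by the constants in* C0 *and* C1. *Then*
$$\|\widehat\Theta_{\rm RBLZ}-\Theta_0\|_2^2=O_{\rm P}(r_n),\qquad\|\widehat\Theta_{\rm RBLZ}^{-1}-\Sigma_0\|_2^2=O_{\rm P}(r_n). \tag{2.3}$$
*If also $\liminf_{n\to\infty}\{\kappa_n-\mathrm{cond}(\Omega_0)\}>0$, then ${\rm P}(\widehat\Theta_{\rm prop-2}=\widehat\Theta_{\rm RBLZ})\to1$, and* (2.3) *holds for $\widehat\Theta_{\rm prop-2}$.*

The original statement writes only $\mu_n\asymp\delta_n$. So does that of Rothman et al. (2008), whose proof then chooses the constant large. Section 3 shows that this reading is forced under C1. Under C2, or for bounded $p_n$, every $\mu_n\asymp\delta_n$ is allowed.

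### 2.2. Convergence rate: a deterministic bound

Fix $n$ and omit it from the notation. Put
$$K=\|\Gamma_0\|_\infty,\qquad L=\|H_{SS}^{-1}\|_\infty,\qquad M=\|\Omega_0\|_2.$$

**Proposition 1.** *Let $R$ be any correlation matrix, $\mu>0$, and $\varepsilon=\|R-\Gamma_0\|_{\max}$. With $(R,\mu)$ in place of $(\mathbf R_n,\mu_n)$, the function* (2.1) *has a unique minimizer $\widehat\Omega$, and the following hold.*

(i) $\|\widehat\Omega^{-1}-R\|_{\max}\le\mu$.

(ii) *If $\varepsilon\le\mu$ and $4M\sqrt s\,\mu\le1$, then $\|\widehat\Omega-\Omega_0\|_F\le4M^2\sqrt s\,\mu$.*

(iii) *If* (2.2) *holds, $\varepsilon\le\alpha\mu/4$ and $16KLt\mu<\alpha$, then $\widehat\Omega$ vanishes off $S$ and $\|\widehat\Omega-\Omega_0\|_\infty\le2Lt\mu$.*

Parts (ii) and (iii) give the two terms in $r_n$, and part (i) covers bounded dimension.

## 3. Size of the Tuning Parameter

The next result shows that the lower bound on $\mu_n/\delta_n$ under C1 cannot be removed.

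**Proposition 2.** *Let $p_n=n$, $\boldsymbol X_i\sim N(\mathbf 0,\mathbf I_n)$ and $\mu_n=\delta_n/3$, where $\delta_n=\{\log(n)/n\}^{1/2}$. Then* C0 *and* C1 *hold and $r_n=\delta_n^2\to0$, but*
$${\rm P}\big(\|\widehat\Theta_{\rm RBLZ}^{-1}-\Sigma_0\|_2^2\ge\sqrt n\,r_n/18\big)\to1.$$

In this example (2.3) fails. Hence, whatever $\kappa_n$ is, the two assertions about $\widehat\Theta_{\rm prop-2}$ cannot both hold. Proposition 2 is not used in the proof of Theorem 1.

## Supplementary Materials

### S1. Proof of Proposition 1

Put $\theta=\min(\mu,1)$. Since $R\succeq0$ has unit diagonal and entries in $[-1,1]$,
$$\mathrm{tr}(R\Omega)+\mu|\Omega|_1\ge\theta\{\mathrm{tr}(R\Omega)+|\Omega|_1\}\ge\theta\,\mathrm{tr}(\Omega).$$
The objective is therefore at least $\sum_j(\theta\lambda_j-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Omega$. So its sublevel sets are compact subsets of $\{\Omega\succ0\}$. Being strictly convex, it has a unique minimizer.

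The optimality condition is $\widehat\Omega^{-1}=R+\mu Z$, where $Z$ has zero diagonal, $\|Z\|_{\max}\le1$, and $Z(i,j)\widehat\Omega(i,j)=|\widehat\Omega(i,j)|$ for $i\ne j$. This proves (i).

Put $\Delta=\widehat\Omega-\Omega_0$ and $D=\widehat\Omega^{-1}-\Gamma_0=R-\Gamma_0+\mu Z$. Since $\Delta=\widehat\Omega$ off $S$,
$$D(i,i)=0,\qquad\|D\|_{\max}\le\mu+\varepsilon,\qquad D(i,j)\Delta(i,j)\ge(\mu-\varepsilon)|\Delta(i,j)|\ \text{ for }(i,j)\notin S. \tag{S.1}$$
Both remaining parts follow from (S.1) and the identity
$$-D=\Gamma_0\Delta\widehat\Omega^{-1}=\Gamma_0\Delta\Gamma_0+\Gamma_0\Delta D. \tag{S.2}$$

**Part (ii).** By (S.1), only the $s$ off-diagonal pairs in $S$ can contribute positively to $-\mathrm{tr}(\Delta D)$. By (S.2) and the Cauchy–Schwarz inequality,
$$\frac{\|\Delta\|_F^2}{M\|\widehat\Omega\|_2}\le\|\Gamma_0^{1/2}\Delta\widehat\Omega^{-1/2}\|_F^2=-\mathrm{tr}(\Delta D)\le2\mu\sqrt s\,\|\Delta\|_F.$$
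Hence $\|\Delta\|_F\le2M\sqrt s\,\mu\,(M+\|\Delta\|_F)\le2M^2\sqrt s\,\mu+\|\Delta\|_F/2$, which gives (ii).

**Part (iii).** Put $\eta=\alpha/(8K)$, so that $2Lt\mu<\eta$.

*Step 1: if $\|\Delta\|_\infty\le\eta$, then $\Delta_{S^c}=0$ and $\|\Delta\|_\infty\le2Lt\mu$.*

Let $Y=\Gamma_0\Delta\Gamma_0$. By (S.2), $\|Y+D\|_{\max}\le K\eta\cdot2\mu=\alpha\mu/4$. So (S.1) gives
$$\|Y\|_{\max}\le(1+\alpha/2)\mu,\qquad\Delta_{S^c}^TY_{S^c}\le-(1-\alpha/2)\mu\|\Delta_{S^c}\|_1.$$
As vectors, $Y=H\Delta$. With $B=H_{S^cS}H_{SS}^{-1}$, it follows that
$$Y_{S^c}-BY_S=(H_{S^cS^c}-BH_{SS^c})\Delta_{S^c}.$$
The matrix on the right is a Schur complement of $H$, and so is positive definite. Using (2.2),
$$0\le\Delta_{S^c}^T(Y_{S^c}-BY_S)\le\Big\{-\Big(1-\frac\alpha2\Big)+(1-\alpha)\Big(1+\frac\alpha2\Big)\Big\}\mu\|\Delta_{S^c}\|_1=-\frac{\alpha^2}{2}\mu\|\Delta_{S^c}\|_1.$$
Thus $\Delta_{S^c}=0$, and $\Delta_S=H_{SS}^{-1}Y_S$ has entries bounded by $2L\mu$. Each row of $\Delta$ has at most $t$ non-zeros, so $\|\Delta\|_\infty\le2Lt\mu$.

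*Step 2: $\|\Delta\|_\infty<\eta$.*

For $u\in[0,1]$, let $f_u$ be the objective with $(R,\mu)$ replaced by $((1-u)\Gamma_0+uR,\ u\mu)$, and let $\Omega_u$ be its unique minimizer. At $u=0$ this is the true matrix $\Omega_0$, and $\Omega_1=\widehat\Omega$.

The path $u\mapsto\Omega_u$ is continuous. Indeed, $f_u$ is non-decreasing in $u$, because its derivative $\mathrm{tr}\{(R-\Gamma_0)\Omega\}+\mu|\Omega|_1$ is at least $(\mu-\varepsilon)|\Omega|_1$. Hence
$$f_0(\Omega_u)\le f_u(\Omega_u)\le f_u(\Omega_0)\le f_1(\Omega_0),$$
and the path lies in a sublevel set of $f_0$, which is compact since $\Gamma_0\succ0$. If $u_k\to u$, every limit point of $\Omega_{u_k}$ minimizes $f_u$, and so equals $\Omega_u$.

For $u\in(0,1]$ the hypotheses of (iii) remain valid, since $\varepsilon$ and $\mu$ are both multiplied by $u$. By Step 1, the continuous function $\|\Omega_u-\Omega_0\|_\infty$ never equals $\eta$. It vanishes at $u=0$, so it is less than $\eta$ at $u=1$. Step 1 now gives (iii). $\square$

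### S2. Proof of Theorem 1

By C0, the variances and the eigenvalues of $\Sigma_0$ lie in a fixed compact subinterval of $(0,\infty)$. Hence $K$, $L$ and $M$ are bounded, and the eigenvalues of $\Omega_0$ lie in $[1/K,M]$. Also $\delta_n^2\le r_n\to0$.

We need a routine deviation bound. Put
$$\varepsilon_n=\max\big(\|\mathbf R_n-\Gamma_0\|_{\max},\ \|\widehat W-W_0\|_2\big),$$
with $\varepsilon_n=\infty$ if some sample variance is zero.

**Lemma 1.** *Assume* C0, *either* C1 *or* C2, *and $\delta_n\to0$. Then $\varepsilon_n=O_{\rm P}(\delta_n)$. If $p_n\to\infty$, then $\varepsilon_n=o_{\rm P}(\delta_n)$ under* C2, *while under* C1 *we have ${\rm P}(\varepsilon_n\le A_0\delta_n)\to1$ for some $A_0$ determined by the constants in* C0 *and* C1.

**Proof.** We may assume that $E\boldsymbol X_1=\mathbf 0$. Let $U$ range over the at most $2p_n^2$ variables $X_{1,j}$ and $X_{1,j}X_{1,k}$. Write $\bar U$ for the corresponding sample mean, and put $\xi_n=\max_U|\bar U-EU|$. Then $\|\mathbf S_n-\Sigma_0\|_{\max}\le\xi_n+\xi_n^2$. The functions $\sqrt x$ and $z/\sqrt{xy}$ are Lipschitz on bounded sets where $x$ and $y$ stay away from zero. Hence $\varepsilon_n\le C\xi_n$ whenever $\xi_n\le c$, and it suffices to treat $\xi_n$.

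Under C1, the inequality $2|xy|\le x^2+y^2$ gives $Ee^{c|U|}\le C$ uniformly. Bernstein's inequality then states that ${\rm P}(|\bar U-EU|>y)\le2e^{-bny^2}$ for $0\le y\le1$, where $b=b(c,C)>0$.

Under C2, $E|U|^q\le C$ with $q=\beta/2\ge2$. The Marcinkiewicz–Zygmund inequality gives $E|\bar U-EU|^q\le C_qn^{-q/2}E|U|^q$, to which we apply Markov's inequality.

For each fixed $x>0$ and all large $n$, a union bound yields
$${\rm P}(\xi_n>x\delta_n)\le\begin{cases}4p_n^{2-bx^2}&\text{under C1},\\ Cx^{-\beta/2}p_n^{2-\tau}&\text{under C2}.\end{cases}$$
All the assertions follow. $\square$

We now show that
$$\|\widehat\Omega_{\rm RBLZ}-\Omega_0\|_2=O_{\rm P}(r_n^{1/2}). \tag{S.3}$$
It is enough that every subsequence have a further subsequence along which (S.3) holds. So we may assume that $p_n$ is bounded or that $p_n\to\infty$.

If $p_n$ is bounded, Proposition 1(i) gives $\|\widehat\Omega_{\rm RBLZ}^{-1}-\Gamma_0\|_2\le p_n(\mu_n+\varepsilon_n)=O_{\rm P}(\delta_n)$. Then (S.3) follows by inversion, since $\lambda_{\min}(\Gamma_0)=1/M$.

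If $p_n\to\infty$, Lemma 1 gives ${\rm P}(\varepsilon_n\le\alpha\mu_n/4)\to1$, where under C1 we take $A=4A_0/\alpha$. Apply Proposition 1(ii) for those $n$ with $1+s_n\le t_n^2$, and Proposition 1(iii) for the others. In the first case $\sqrt{s_n}\,\mu_n=O(r_n^{1/2})$, and in the second $t_n\mu_n=O(r_n^{1/2})$. As $r_n\to0$, the relevant smallness condition holds for large $n$, and (S.3) follows.

Multiplication and inversion are Lipschitz in the $L_2$ norm, uniformly in the dimension, on symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Therefore (S.3) and $\|\widehat W-W_0\|_2=O_{\rm P}(\delta_n)$ give both parts of (2.3).

Finally, (S.3) and Weyl's inequality give $\mathrm{cond}(\widehat\Omega_{\rm RBLZ})-\mathrm{cond}(\Omega_0)\to0$ in probability. Under the assumption on $\kappa_n$, the unique unconstrained minimizer thus satisfies the constraint with probability tending to one. On that event $\widehat\Theta_{\rm prop-2}=\widehat\Theta_{\rm RBLZ}$, so the rates carry over. $\square$

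### S3. Proof of Proposition 2

Here $H$ is the identity, $s_n=0$ and $t_n=1$, so the conditions are immediate.

After centering and normalization, the columns of the data matrix are independent and uniform on the unit sphere of an $(n-1)$-dimensional space. Conditioning on the first column shows that $\mathbf R_n(1,2),\dots,\mathbf R_n(1,n)$ are i.i.d. with density $c_n(1-x^2)^{(n-4)/2}$ on $[-1,1]$, where $c_n\asymp\sqrt n$. For large $n$,
$${\rm P}\{2\mu_n\le\mathbf R_n(1,2)\le3\mu_n\}\ge c_n\mu_n\Big(1-\frac{\log n}{n}\Big)^{(n-4)/2}\ge c\mu_n.$$
The number of $j\ge2$ with $\mathbf R_n(1,j)\ge2\mu_n$ is therefore binomial with mean at least $c(n\log n)^{1/2}$. By Chebyshev's inequality, it exceeds $\sqrt n$ with probability tending to one.

For each such $j$, Proposition 1(i) gives $\widehat\Omega_{\rm RBLZ}^{-1}(1,j)\ge\mu_n$. By Lemma 1, $\|\widehat W-\mathbf I_n\|_2\to0$ in probability. Hence, with probability tending to one,
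$$\|\widehat\Theta_{\rm RBLZ}^{-1}-\mathbf I_n\|_2^2\ge\sum_{j\ge2}\big\{\widehat W(1,1)\,\widehat\Omega_{\rm RBLZ}^{-1}(1,j)\,\widehat W(j,j)\big\}^2\ge\frac{\sqrt n\,\mu_n^2}{2}=\frac{\sqrt n\,r_n}{18}.\qquad\square$$
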